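\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mt}{\widetilde{M}}

\title{Differential Privacy with Relative Error:\\
Nearly Tight Sanity Bounds for Two and Three Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The answer to a range-count query is commonly judged by its relative error, where the denominator is raised to a \emph{sanity bound} $s$ if the true count is smaller. We ask how small $s$ can be when an $\epsilon$-differentially private release ($\epsilon\le1$) must, on every table, answer all range-count queries simultaneously within a fixed relative error below one.

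For a domain of size $m$ formed by two or three ordinal attributes of equal size, we determine the optimal sanity bound up to a factor $(\log m)^{o(1)}$. It is $(\log m)^{1+o(1)}/\epsilon$ for two attributes and $(\log m)^{3/2+o(1)}/\epsilon$ for three. Neither bound depends on the number of tuples. The upper bounds come from a reduction of privacy to the non-private problem of tracking counts with few bits per update, and the resulting algorithms are not computationally efficient. The lower bound for three attributes uses tables built from the expansions of random polynomials at three points.
\end{abstract}

\section{Introduction}

\noindent\emph{Nothing is great or little otherwise than by comparison.} --- Jonathan Swift.
\vspace{1ex}

Users of published census or location data often ask how many individuals fall in a given range of each attribute. Under $\epsilon$-differential privacy \cite{dmns}, such \emph{range-count queries} cannot be answered exactly. The \emph{Privelet} technique of Xiao, Wang and Gehrke \cite{xwg} showed that the noise can nevertheless be small. For a fixed number $d$ of ordinal attributes and a domain of size $m$, it gives each answer a variance of $O((\log m)^{3d}/\epsilon^2)$.

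Whether an error matters depends on the count it disturbs. An error of $50$ is harmless on a count of $10{,}000$ and ruins a count of $20$. The experiments in \cite{xwg} therefore also report the \emph{relative error} $|x-act|/\max\{act,s\}$, where $x$ is the answer, $act$ is the true count, and $s$ is a \emph{sanity bound} \cite{vw}. In effect, $s$ is the size of the smallest population that the release is expected to measure. That paper closes by asking what can be guaranteed for relative error.

\vspace{2mm}\noindent{\bf Motivation.}
An additive guarantee implies a relative one when $s$ is of the order of the noise. For Privelet this means $s$ of order $(\log m)^{3d/2}/\epsilon$, even for a single query. There is a limit to what this route can give: for constant $\epsilon$, the expected largest additive error is $\Omega(\log^2 m)$ already for one attribute \cite{bdl,hl}. Yet the known lower bound on the sanity bound itself is only $\Omega(\log m/\epsilon)$, which holds for point queries too \cite{ht}. This leaves open whether multi-attribute ranges are any harder than point queries once errors are measured in relative terms.

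\vspace{2mm}\noindent{\bf Our Contributions.}
We answer this question for two and three attributes. Fix a relative error $\zeta\in(0,1)$, let $\epsilon\le1$, and require that all answers be accurate simultaneously, with probability at least $2/3$. Table~\ref{tbl:results} lists the bounds. Rectangles are harder than points, but only by a factor $(\log m)^{o(1)}$. A third attribute raises the exponent of $\log m$ from $1$ to exactly $3/2$.

\begin{table}[h]
\centering
\caption{Sanity bounds, in units of $1/\epsilon$, for a fixed relative error}
\label{tbl:results}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
$d$ & Privelet (one query) & Earlier lower bound & New upper bound & New lower bound\\ \hline
$2$ & $O(\log^3 m)$ & $\Omega(\log m)$ & $\log m\cdot2^{O(\sqrt{\log\log m})}$ & $\Omega(\log m\log\log m)$\\ \hline
$3$ & $O(\log^{9/2} m)$ & $\Omega(\log m)$ & $\log^{3/2}m\cdot2^{O(\sqrt{\log\log m})}$ & $\Omega(\log^{3/2}m)$\\ \hline
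\end{tabular}
\end{table}

The upper bounds hold for all attribute sizes and any number of tuples. They are information-theoretic, in that we give no efficient implementation. The lower bounds hold for every $\epsilon$-differentially private algorithm, on worst-case tables over ordinal attributes of equal size.

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:frame} reduces private publishing to tracking. Sections~\ref{sec:one} and~\ref{sec:general} build trackers for one-sided and general queries and prove the upper bounds. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Definition}

A table has attributes $A_1,\dots,A_d$. Its domain is a grid of $m=\prod_i|A_i|$ \emph{locations}. Its \emph{frequency matrix} $M$ gives the number of tuples at each location, and the \emph{mass} $M(Y)$ of a set $Y$ is the number of tuples in $Y$. A \emph{box} is a product of intervals, and a range-count query asks for the mass of a box. The subtree predicates that \cite{xwg} allows on nominal attributes become intervals when the leaves are ordered, so our upper bounds cover them.

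\begin{definition}[$\epsilon$-Differential Privacy \cite{dmns}]
An algorithm is $\epsilon$-differentially private if replacing one tuple of its input changes the probability of every set of outputs by a factor of at most $e^\epsilon$.
\end{definition}

Our lower bounds use this definition. For the upper bounds we prove the same inequality for inserting or deleting a tuple, which implies the definition after $\epsilon$ is halved.

\begin{definition}[Accuracy]
An answer $a(q)$ has \emph{relative error at most $\zeta$ under the sanity bound $s$} if $|a(q)-M(q)|\le\zeta\max\{M(q),s\}$. It is \emph{$(\zeta,s)$-accurate} if $|a(q)-M(q)|\le\zeta M(q)+s$.
\end{definition}

The first property implies the second. Conversely, a $(\zeta/2,s)$-accurate answer has relative error at most $\zeta$ under the sanity bound $2s/\zeta$. We may therefore work with $(\zeta,s)$-accuracy.

Throughout, $\zeta\in(0,1)$ is fixed, hidden constants may depend on $\zeta$, and $0<\epsilon\le1$. In Sections~\ref{sec:frame}--\ref{sec:general} we have $d\le3$. We let $h=O(\log m)$ be a power of two that exceeds both $\log_2m$ and a large constant. We put $\ell=\log_2h$ and write $O^*(f)$ for $f\cdot2^{O(\sqrt\ell)}$.

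\subsection{Previous Approaches}\label{sec:previous}

We use two standard tools. The first is Laplace noise on dyadic boxes, for which Privelet could be substituted. In a grid of side $2^h$, a location lies in at most $(h+1)^3$ dyadic boxes. Adding Laplace noise of magnitude $(h+1)^3/\epsilon'$ to all their masses is thus $\epsilon'$-differentially private. Every box is a disjoint union of at most $(2h)^3$ dyadic boxes. Except with probability $2^{3h+3}e^{-h^2}$, no noise value exceeds $h^2$ times its magnitude, and then every box has error $h^{O(1)}/\epsilon'$. Choosing the nonnegative integer matrix $\Mt$ whose largest disagreement with these answers is smallest at most doubles the error.

The second tool is to \emph{slice} an axis by weight, as in the private partitions of \cite{dnrr}. Given nonnegative weights of total $W$ on a grid and a threshold $\sigma$, a greedy scan cuts an axis into $O(1+W/\sigma)$ intervals, each of which is a single value or carries weight at most $\sigma$. The bound holds because any two consecutive intervals together carry more than $\sigma$. The part of the grid over an interval with more than one value is a \emph{thin slab}. A box is \emph{aligned} if its sides are unions of the intervals. Once all axes are sliced, every box is the disjoint union of an aligned box and at most $2d$ boxes that each lie in a thin slab.

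\section{The Tracking Framework}\label{sec:frame}

\subsection{Overview}

Our algorithm has three steps. It first collects crude private estimates, with polylogarithmic additive error. These already answer all large queries. It then uses the estimates to design a protocol that could follow the small queries while tuples are inserted and deleted. Finally, it samples one possible transcript of that protocol and publishes the answers encoded in it.

The table is static, and the protocol is never run on it. The protocol only defines the distribution that is sampled.

\begin{definition}[Tracker]
A \emph{promise} is a list of constraints of the form $M(Y)\le G$. A \emph{history} is a sequence of updates, each inserting or deleting one tuple, that starts from the empty table and obeys the promise throughout. A \emph{tracker} consists of a deterministic sender, which appends bits to a transcript after each update, and a receiver, which computes answers from the transcript alone. It has \emph{rate} $\rho$ if every history of $T$ updates produces at most $\rho T$ bits. It is $(\zeta,s)$-accurate on a family $Q$ of sets if, after every history, all its answers on $Q$ are $(\zeta,s)$-accurate.
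\end{definition}

\begin{example}
To track a single count, the sender waits until the count differs from the receiver's value by an integer $s$, and then sends the direction of the difference. This tracker has rate $1/s$ and is $(0,s)$-accurate.
\end{example}

\subsection{Privacy Condition}

A tracker need not be private in any sense. A low rate is enough.

\begin{lemma}\label{lem:privacy}
Suppose that a tracker of rate $\epsilon/8$ is $(\zeta,s)$-accurate on $Q$. Then there is an algorithm that is $\epsilon$-differentially private on all tables and has the following property. If the table has $n$ tuples and obeys the promise, then with probability at least $1-\eta$ all answers on $Q$ are $(\zeta,s')$-accurate, where
\[
s'=s+\frac8\epsilon\ln\frac{\epsilon n+4}{\eta}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:privacy}.\end{proof}

\subsection{Surveys and Plans}\label{sec:plans}

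A \emph{view} is a partial map from the domain to a grid with at most three axes and side at most $2^h$. It has its own frequency matrix, which counts the tuples mapped to each grid location. Restrictions to a subset, projections, reflections and the merging of adjacent values all give views, and a view of a view is a view.

To \emph{survey} a view is to compute the matrix $\Mt$ of Section~\ref{sec:previous} for it. Our constructions choose views adaptively, skip empty ones, and include each location of the domain in at most $h^{c_0}$ surveys, for an absolute constant $c_0$. Each survey uses $\epsilon'=\epsilon/(2h^{c_0})$. The algorithm aborts rather than exceed this limit. It also aborts if any other publicly checkable size bound stated in a construction fails. Neither happens when the surveys are accurate.

Once all survey outputs are fixed, so are the views. A tuple affects only the surveys that include its location, so the surveys together are $\epsilon/2$-differentially private. By a union bound over at most $2^{3h}h^{c_0}$ surveys, there is an integer $S$ with
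\[
1/\epsilon\le S\le h^{O(1)}/\epsilon
\]
such that, except with probability $2^{-h-1}$, every survey has error at most $\zeta S$ on every box. We assume this event in all accuracy arguments. A box of a view is \emph{light} if its true mass is at most $S$. Its surveyed mass is then at most $2S$.

\begin{definition}[Plan]
A \emph{plan of cost $c\ge1$} for a view consists of a family $Q$ of sets, a promise and, for every $\rho\in(0,\epsilon]$, a tracker of rate $\rho$ that is $(\zeta,c/\rho)$-accurate on $Q$. A class of boxes \emph{has cost $c$} if a plan of cost $c$ can be built from surveys alone so that, when the surveys are accurate, the true matrix obeys the promise and $Q$ contains the class.
\end{definition}

By Lemma~\ref{lem:privacy}, cost $c$ for the light boxes will give a sanity bound of $O((c+h)/\epsilon)$.

\subsection{Two Rules for Building Plans}

In both rules the grid has side at most $2^b$, with $b\ge1$. The first rule combines plans.

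\begin{lemma}\label{lem:compose}
Let some views of the grid have plans of cost at most $c$, and let each location be included in at most $\Delta$ of these views. Then there is a plan of cost
\[
O\big(\Lambda(\Delta c+b)\log(2\Delta)\big)
\]
for all disjoint unions of at most $\Lambda$ preimages of their queries. Its promise is the conjunction of theirs.
\end{lemma}
\begin{proof}See Appendix~\ref{app:compose}.\end{proof}

The second rule handles many overlapping regions of bounded mass. Its cost is only polylogarithmic in the overlap.

\begin{lemma}\label{lem:regions}
Let a family of sets, called \emph{regions}, contain each location at most $\Delta$ times. Let $G\ge1/\epsilon$ and $\lambda=\log_2(2\Delta\epsilon G)$. Under the promise that every region has mass at most $G$, there is a plan of cost $O((b+\lambda)\lambda)$ for all intersections of a box with a region.
\end{lemma}
\begin{proof}See Appendix~\ref{app:regions}.\end{proof}

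In particular, the cost is $O(b\ell^2)$ when $\Delta=h^{O(1)}$ and $G=O(S)$.

\section{Plans for One-Sided Queries}\label{sec:one}

The \emph{octant} of a point $c$ is $\{p:p\le c\}$, where points are compared coordinatewise. The \emph{hull} of a box is the octant of its upper corner. A box is \emph{corner-light} if its hull has mass at most $3S$. This section builds a plan for corner-light boxes. We assume three axes, adding trivial ones if necessary.

\subsection{A Planar Graph on Octants}

We use three published results.
\begin{itemize}
\item \emph{Shallow cuttings} \cite{af,at}. For any multiset of $n$ points in $\mathbb R^3$ and any $k\ge1$, there are $O(1+n/k)$ octants, each with $O(k)$ points, such that every octant with at most $k$ points lies in one of them. (Ties are broken by perturbation.)
\item \emph{Schnyder's theorem} \cite{sch}. A graph is planar if the incidence order on its vertices and edges embeds in the coordinatewise order on $\mathbb R^3$.
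\item \emph{Planar separators} \cite{lt}. For $r\ge1$, one can remove $O(N/\sqrt r)$ vertices from a planar graph on $N$ vertices so that every remaining component has at most $r$ vertices.
\end{itemize}

\begin{lemma}\label{lem:planar}
Let $C\subset\mathbb R^3$ be a finite set of pairwise incomparable points, no two of which share a coordinate. There is a planar graph on $C$ in which $\{c\in C:c\ge p\}$ is connected or empty for every $p$.
\end{lemma}
\begin{proof}
Write $c\wedge c'$ for the coordinatewise minimum. Join $c$ and $c'$ if no third point of $C$ lies above $c\wedge c'$. Representing each edge by this minimum embeds the reversed incidence order in $\mathbb R^3$, so the graph is planar.

Suppose that the points above $p$ split into two nonempty parts with no edge between them. Choose $c$ and $c'$ in different parts with as few points above $c\wedge c'$ as possible. Some third point $e$ lies above $c\wedge c'$, and hence above $p$. By symmetry, assume that it is in the part of $c'$. We have $c\wedge e\ge c\wedge c'$. In a coordinate where $c'<c$ we also have $c'<e$, so $c'$ is not above $c\wedge e$. The pair $c,e$ contradicts the choice of $c,c'$.
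\end{proof}

\subsection{Construction and Analysis}

The construction peels the grid into a few layers. Each layer consists of groups of small mass, and a corner-light box meets at most one group per layer.

\begin{lemma}\label{lem:corner}
In any view of side at most $2^b$, where $1\le b\le h$, the corner-light boxes have cost $O^*(b)$.
\end{lemma}
\begin{proof}
Let $K=2^{\lceil\sqrt\ell\rceil}$, and let $c(b)$ denote the cost. Survey the view, and let $X_1$ be the set of locations with surveyed mass at most $4S$. It contains every corner-light box and has mass at most $5S\cdot2^{3b}$. Let $C_1$ be a large constant. If $b\le C_1K$, Lemma~\ref{lem:regions} with the single region $X_1$ gives $c(b)=O((b+\ell)^2)=O(bK\ell^2)$. Otherwise put $r=2^{b/K}$.

\emph{Layers.} In round $i=1,2,\dots$, survey the restriction to $X_i$, and take a shallow cutting of the resulting matrix with $k=4S$. Move the corners, without changing the grid locations in their octants, so that no two share a coordinate. Discard every corner that lies below another. There remain $N_i=O(1+M(X_i)/S)$ corners, and each of their octants has true mass $O(S)$ within $X_i$.

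Form the graph of Lemma~\ref{lem:planar}. If $N_i>r$, remove $O(N_i/\sqrt r)$ corners so that all components have at most $r$ corners. Otherwise remove none. Let $X_{i+1}$ be the part of $X_i$ covered by the octants of removed corners. For each component, the locations of $X_i\setminus X_{i+1}$ covered by its octants form a \emph{group}. The groups are disjoint by Lemma~\ref{lem:planar}, and each has mass $O(rS)$.

If $N_i\le r$, then $X_{i+1}$ is empty and we stop. Otherwise $N_{i+1}=O(N_i/\sqrt r)\le N_i/r^{1/4}$, because $r\ge2^{C_1}$. Since $N_1=O(2^{3b})$, there are $O(K)$ rounds.

Let $q$ be corner-light. In round $i$ its hull has surveyed mass at most $4S$, so the hull lies in the octant of some corner. If that corner is removed, then $q$ misses $X_i\setminus X_{i+1}$. If not, then $q\cap(X_i\setminus X_{i+1})$ lies in one group. Thus $q$ is covered by $O(K)$ groups.

\emph{Groups.} Survey each group and slice its axes with threshold $S$. Each axis gets $O(r)\le2^{2b/K}$ intervals. Mapping the group to the grid of these intervals gives a view, on which we recurse. Within a group, a thin slab has mass at most $2S$. The thin slabs of all groups therefore share one plan of cost $O(b\ell^2)$, by Lemma~\ref{lem:regions} with $\Delta=3$.

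The part of $q$ in a group consists of at most six pieces in thin slabs and one aligned piece. The aligned piece is the preimage of a box in the group's view. That box is corner-light, since the preimage of its hull lies in the hull of $q$. Lemma~\ref{lem:compose} with $\Delta=2$ and $\Lambda=O(K)$ gives
\[
c(b)\le C_2K\big(c(2b/K)+b\ell^2\big)
\]
for a constant $C_2$. Hence $\gamma(b)=c(b)/b$ satisfies $\gamma(b)\le2C_2\,\gamma(2b/K)+C_2K\ell^2$. The recursion has depth $O(\sqrt\ell)$, so $\gamma(b)=2^{O(\sqrt\ell)}$. Each location takes part in $O(K\sqrt\ell)$ surveys.
\end{proof}

\section{Plans for General Queries}\label{sec:general}

A box in a $d$-dimensional grid has \emph{type $(t,d)$} if its last $d-t$ intervals are prefixes of their axes. Let $c_{t,d}(b)$ be the cost of the light boxes of this type in views of side at most $2^b$. A light box of type $(0,d)$ is its own hull, so $c_{0,d}(b)=O^*(b)$ by Lemma~\ref{lem:corner}. We now raise $t$ one step at a time.

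By padding, we assume that $b$ is a power of two and that each axis is $\{1,\dots,2^b\}$. We identify dyadic intervals with the nodes of a binary tree whose root has depth $0$. We write $[z]=\{1,\dots,z\}$.

\subsection{Splitting an Interval by Its Digits}

Let $\beta\le b$ be a power of two. A \emph{window of length $\beta$} is a node whose depth is a multiple of $\beta$ and less than $b$. Its \emph{units} are its descendants $\beta$ levels below. An interval \emph{fits} the window if it is a union of its units.

An interval that fits a window of length $2\beta$ splits into at most three intervals that fit windows of length $\beta$. To see this, consider the nodes $\beta$ levels below the window. Either the interval lies in one of them, or it consists of a suffix of one, a run of whole nodes, and a prefix of another. In both cases, all but at most one of the parts are prefixes or suffixes of their windows.

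\begin{example}
The interval $[3,14]$ fits the window $[1,16]$ of length $4$. It splits into the suffix $[3,4]$ of $[1,4]$, the prefix $[13,14]$ of $[13,16]$, and the interval $[5,12]$, which fits $[1,16]$ as a window of length $2$.
\end{example}

\begin{lemma}\label{lem:digits}
Let $1\le t\le d\le3$ and $d-t\le1$, and suppose that $c_{t-1,d}(b)=O^*(b)$ for all $b\le h$. Then $c_{t,d}(b)=O^*(b)$ if $t\le2$, and $c_{t,d}(b)=O^*(b^{3/2})$ if $t=3$.
\end{lemma}
\begin{proof}
Call the axis after the first $t$ the $z$-axis. If $d=t$, let it be a dummy axis with one value. A \emph{frame} of length $\beta$ is a product of $t$ windows of length $\beta$, and its units are the products of their units. A box fits a frame if its first $t$ intervals fit the windows. It is \emph{open} if one of these intervals is a prefix or suffix of its window.

Every box fits the frame of length $b$. Splitting its $t$ intervals gives at most $3^t$ pieces that fit frames of half the length, and at most one piece is not open. Repeat on that piece until the length is $\beta_0$. For $t\le2$ we take $\beta_0=1$, where every piece is open. For $t=3$ we take $\beta_0=\Theta(\sqrt b)$. This gives $O(\log(2b))$ open pieces and, for $t=3$, at most one \emph{final piece} in a frame of length $\beta_0$. All pieces of a light box are light.

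\emph{Low and active regions.} Survey the view. For a product $U$ of $t$ nodes, let $z(U)$ be the largest $z\ge0$ on the axis with $\Mt(U\times[z])\le2S$. It does not decrease when $U$ shrinks. Let $p$ be a location over a frame $V$, and let $U$ be its unit. Call $p$ \emph{low} in $V$ if $p_z\le z(V)$, and \emph{active} in $V$ if $z(V)<p_z\le z(U)$. The low region of $V$ has mass at most $3S$, and the active region has mass at most $3S\cdot2^{t\beta}$. A light piece that fits $V$ and contains $p$ also contains $U\times[p_z]$. All its locations are therefore low or active.

Fix $\beta$ and a location $p$, and put $L=b/\beta$. For $\alpha\in\{0,\dots,L\}^t$, let $V_\alpha$ be the product of the ancestors of $p$ at depths $\alpha_1\beta,\dots,\alpha_t\beta$. The frames under $p$ are the $V_\alpha$ with $\alpha\in\{0,\dots,L-1\}^t$, and $p$ is active in $V_\alpha$ exactly when
\[
z(V_\alpha)<p_z\le z(V_{\alpha+(1,\dots,1)}).
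\]
By monotonicity this happens at most once on each line in direction $(1,\dots,1)$. So $p$ is active in at most $tL^{t-1}$ frames of length $\beta$.

\emph{The plans.} Survey each active region and slice its $z$-axis with threshold $S$, into $O(2^{t\beta})$ intervals. The low regions and the thin slabs of the active regions have mass at most $3S$, and each location is in $O(b^t)$ of them. They share one plan of cost $O^*(b)$ by Lemma~\ref{lem:regions}.

Remove from an open piece its low part and its part in the thin slab, if any, that its upper $z$-boundary cuts. The rest is the preimage of a light box under the view that maps the active region to its units and $z$-intervals. This view has side $2^{O(\beta)}$. After one axis is moved and possibly reflected, the box has type $(t-1,d)$. We create all $2t$ such views for each frame. For one length $\beta$, Lemma~\ref{lem:compose} with $\Lambda=1$ and $\Delta=O(L^{t-1})$ combines their plans at cost
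\begin{equation}\label{eq:open}
O^*\big((b/\beta)^{t-1}\beta+b\big).
\end{equation}
This is $O^*(b)$ for $t\le2$, and $O^*(b^2/\beta_0)$ for $t=3$.

For $t=3$, the active part of the final piece is handled by Lemma~\ref{lem:regions}, applied to the active regions of all frames of length $\beta_0$. Here $\lambda=O(\beta_0+\ell)$, so the cost is $O^*(b\beta_0)$. The choice $\beta_0=\Theta(\sqrt b)$ balances this against \eqref{eq:open}.

Finally, Lemma~\ref{lem:compose} combines these $O(\log(2b))$ plans, with $\Delta,\Lambda=O(\log(2b))$.
\end{proof}

\subsection{One Interval and Two Prefixes}

Lemma~\ref{lem:digits} does not cover type $(1,3)$. We reduce this type to corner-light boxes and two-dimensional queries.

\begin{lemma}\label{lem:entry}
$c_{1,3}(b)=O^*(b+c_{2,2}(b))$.
\end{lemma}
\begin{proof}
Survey the view. For a node $v$ of the $x$-axis, let
\[
D_v=\{(y,z):\Mt(v\times[y]\times[z])\le2S\}.
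\]
This set is closed under decreasing $y$ or $z$, and it grows as $v$ moves down the tree. The \emph{entry depth} $e(p)$ of a location $p$ is the least depth of a node $v\ni p_x$ with $(p_y,p_z)\in D_v$. Every location in a light box of type $(1,3)$ has an entry depth, since the leaf $p_x$ qualifies.

For each dyadic interval $J\subseteq\{0,\dots,b\}$ and each node $v$ at depth $\max J$ or $\min J-1$, put
\[
Y(J,v)=\{p:p_x\in v,\ e(p)\in J\}.
\]
Each location is in $O(\log(2b))$ of these sets. For each set, build plans for corner-light boxes in both orientations of the $x$-axis, and a plan for the light boxes of its projection to $(x,y)$.

Let $q=I\times[y]\times[z]$ be light. After cutting $I$ in two, we may assume that $I$ is a prefix or suffix of a node $v^*$, of depth $k$ say. Partition $\{0,\dots,k\}$ and $\{k+1,\dots,b\}$ into $O(\log(2b))$ dyadic intervals $J$. Let $q_J$ be the part of $q$ with entry depth in $J$.

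Suppose that $\max J\le k$. Then $q_J=q\cap Y(J,v)$, where $v$ is the ancestor of $v^*$ at depth $\max J$. Let $y'\le y$ be largest with $(y',z)\in D_v$, or $0$ if there is none. The box $I\times[y']\times[z]$ is corner-light in the restriction to $Y(J,v)$. Every $p\in Y(J,v)$ has $(p_y,p_z)\in D_v$, so $y'<p_y\le y$ forces $p_z<z$. The rest of $q_J$ is therefore the preimage of the rectangle $I\times(y',y]$ under the projection, and this rectangle is light.

Suppose that $\min J>k$, and consider the nodes $v$ at depth $\min J-1$. If $v\subseteq I$, then $(y,z)\in D_v$, so no location of $q_J$ lies over $v$. At most one other node $v$ meets $I$, and $I\cap v$ is a prefix or suffix of it. Hence $q_J$ is given by a corner-light box in one orientation of $Y(J,v)$.

Lemma~\ref{lem:compose} with $\Delta,\Lambda=O(\log(2b))$ completes the proof.
\end{proof}

\subsection{Theoretical Analysis}

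\begin{theorem}\label{thm:upper}
Fix $\zeta\in(0,1)$. For every $0<\epsilon\le1$ and every domain of size $m\ge4$ with $d\le3$ attributes, there is an $\epsilon$-differentially private algorithm, not necessarily efficient, with the following guarantee. On every table, with probability at least $1-1/m$, it answers all range-count queries with relative error at most $\zeta$ under the sanity bound
\[
s=\frac{2^{O(\sqrt{\log\log m})}}{\epsilon}\cdot
\begin{cases}\log m&\text{if }d\le2,\\ \log^{3/2}m&\text{if }d=3.\end{cases}
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:corner} and two applications of Lemma~\ref{lem:digits} show that $c_{0,2}$, $c_{1,2}$ and $c_{2,2}$ are $O^*(b)$. This also covers $d=1$. Lemma~\ref{lem:entry} gives $c_{1,3}(b)=O^*(b)$. Two more applications of Lemma~\ref{lem:digits} give $c_{2,3}(b)=O^*(b)$ and $c_{3,3}(b)=O^*(b^{3/2})$. Each of these six constructions multiplies the number of surveys per location by $O(h^3)$, so the constant $c_0$ of Section~\ref{sec:plans} exists.

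Survey the table, and let $X_0$ be the set of locations with surveyed mass at most $2S$. It contains every light box and holds at most $3Sm$ tuples. Build a plan for the light boxes of the restriction to $X_0$, and let $c$ be its cost. Apply Lemma~\ref{lem:privacy} to this restriction, with privacy parameter $\epsilon/2$, rate $\epsilon/16$ and $\eta=2^{-h-1}$. The resulting answers are $(\zeta,O((c+h)/\epsilon))$-accurate.

Use these answers for the boxes that lie in $X_0$ and belong to the plan's family. Any other box has mass above $S$, so the first survey answers it with error at most $\zeta S\le\zeta M(q)$. The total privacy parameter is $\epsilon$, and the failure probability is at most $2^{-h}\le1/m$. Running the construction with $\zeta/2$ and $\epsilon/2$ gives the statement.
\end{proof}

The output can be turned into a synthetic table. Given $(\zeta,s)$-accurate answers, publish any frequency matrix $M^*$ for which they are also $(\zeta,s)$-accurate. Then $|M^*(q)-M(q)|\le(2\zeta M(q)+2s)/(1-\zeta)$ for every box $q$.

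\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $\zeta\in(0,1)$. Let the domain have $d\in\{2,3\}$ ordinal attributes of equal size, with $m$ sufficiently large, and let $0<\epsilon\le1$. Suppose that on every table, with probability at least $2/3$, an $\epsilon$-differentially private algorithm answers all range-count queries with relative error at most $\zeta$ under the sanity bound $s$. Then $s=\Omega(\log m\log\log m/\epsilon)$ if $d=2$, and $s=\Omega(\log^{3/2}m/\epsilon)$ if $d=3$.
\end{theorem}

\subsection{Accumulating Errors Along a Tree}

If $w$ tuples share a random location, a private release reveals at most $\epsilon w$ nats about that location. Suppose that queries test $H$ independent symbols of the location, and that $w$ is well below $H/\epsilon$. The release then knows almost nothing about most of the symbols. We arrange such locations in a tree so that some query collects an error of order $w$ from every level.

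Fix a power $k$ of $7$ with $k\ge3072/(1-\zeta)$. Consider the complete $k$-ary tree with levels $0,\dots,K$.

\begin{definition}[Design]\label{def:design}
A \emph{design} with parameters $\Gamma,H_1,\dots,H_K$ has three ingredients.
\begin{itemize}
\item Independent random locations, called \emph{clusters}, each with a level $j\in\{1,\dots,K\}$. A cluster of level $j$ is determined by a random \emph{seed} and a sequence of at most $H_j$ \emph{hidden symbols}. These are uniform in $[k]$ and independent of each other and of the seed.
\item A finite set $\mathcal G$ of \emph{scenes}. For each scene $g$, symbol $\sigma\in[k]$ and leaf $t$, there is a set $q(g,\sigma,t)$ that is a disjoint union of at most two boxes.
\item A rule that makes the $i$-th hidden symbol of a cluster a \emph{candidate} for at most one pair $(g,v)$, where $v$ is a node of the cluster's level. The rule depends only on the cluster's seed and its first $i-1$ hidden symbols. A candidate \emph{hits} $v$ under $(g,\sigma)$ if its value is $\sigma$.
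\end{itemize}
The following must hold for all $g$ and $\sigma$.
\begin{enumerate}
\item[(a)] For each non-root node $v$, the number of candidates for $(g,v)$ is binomial with mean $1$. For each internal node, so is the total number of hits on its children.
\item[(b)] A cluster whose symbol hits $v$ lies in $q(g,\sigma,t)$ for every leaf $t$ in the subtree of $v$.
\item[(c)] Each $q(g,\sigma,t)$ contains at most $3/k$ clusters of each level in expectation.
\item[(d)] There are at most $\Gamma k^j|\mathcal G|/H_j$ clusters of level $j$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:design}
There is a constant $\kappa>0$, depending only on $\zeta$ and $\Gamma$, with the following property. If the domain contains a design with all $H_j\ge1/\kappa$, then every algorithm with the guarantee in Theorem~\ref{thm:lower} has $s\ge\kappa\sum_jH_j/\epsilon$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:design}.\end{proof}

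\subsection{A Design for Three Attributes}

\begin{lemma}\label{lem:three}
For every $K\ge1$, a three-dimensional grid of side $2^{O(K^2)}$ contains a design with $\Gamma=7$ and $H_1=\dots=H_K\ge K^2/72$.
\end{lemma}
\begin{proof}
Let $P=7k^K$ and $R=\mathbb Z/P\mathbb Z$, identified with $\{0,\dots,P-1\}$. The polynomial $X^2-X+1$ has the simple root $3$ modulo $7$, so by Hensel's lemma it has a root $\tau\in R$. Since $\tau^3=-1$ and $\tau-1=\tau^2$, we have $\tau^6=(\tau-1)^6=1$.

\emph{Digits.} Let $f\in R[X]$ have degree at most $K$. Let $x_i$ be its coefficient of $X^i$, and let $y_i$ be $\tau$ times its coefficient of $X^{K-i}$. Let $z_i$ be the coefficient of $(X-1)^i$ in its expansion about $1$.

An \emph{aspect} is a triple of nonnegative integers $(a,b,c)$ with $a+b+c=K-1$, in which $a$ and $c$ are multiples of $6$. The number $H$ of aspects is at least $K^2/72$. The \emph{head} of $f$ in an aspect consists of the $K-1$ digits $x_0,\dots,x_{a-1}$, $y_0,\dots,y_{b-1}$ and $z_0,\dots,z_{c-1}$.

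The head is linear in $f$. It vanishes exactly when $f$ has degree at most $K-b$ and is divisible by $X^a$ and by $(X-1)^c$. These monic polynomials generate the unit ideal, so the kernel consists of the polynomials
\[
X^a(X-1)^c(r_0+r_1X),\qquad r_0,r_1\in R.
\]
Such a polynomial has $x_a=r_0$ and $y_b=\tau r_1$, and its value at $\tau$ is $r_0+\tau r_1$. Two facts follow. First, the map from $f$ to its head, $x_a$ and $f(\tau)$ is injective, and hence a bijection onto $R^{K+1}$. Second,
\begin{equation}\label{eq:wall}
x_a+y_b-f(\tau)=\gamma,
\end{equation}
where $\gamma$ depends only on the aspect and the head.

\emph{Clusters.} Put $\theta_j=k^{K-j}$. A cluster of level $j$ draws $f$ uniformly subject to $f(\tau)=1-2\theta_j$. Its coordinates are the following strings, ordered lexicographically:
\[
x=x_0F_0\cdots x_{K-1}F_{K-1},\qquad
y=y_0F'_0\cdots y_{K-1}F'_{K-1},\qquad
z=F''_0z_0\cdots F''_{K-1}z_{K-1}.
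\]
Each $F_i$ has $K+1$ \emph{free symbols}, and each $F'_i$ and $F''_i$ has $K$. All free symbols are independent and uniform in $[k]$. Each coordinate takes $2^{O(K^2)}$ values.

An aspect $(a,b,c)$ \emph{reads} the part of $x$ before $x_a$, the part of $y$ before $y_b$, and the part of $z$ up to and including the $(K-a)$-th symbol of $F''_c$. It thus reads the head, together with
\[
a(K+1)+bK+cK+(K-a)=K^2
\]
free symbols. The last symbol that it reads in $z$ is its \emph{tested symbol}. Different aspects test different symbols. The hidden symbols of a cluster are these $H$ symbols, in their order in $z$, and the seed is everything else.

A scene is an aspect together with values for all that it reads except the tested symbol. Thus $|\mathcal G|=HP^{K-1}k^{K^2-1}$. Level $j$ has $N_j=P^Kk^{K^2-1}/\theta_j=7k^j|\mathcal G|/H$ clusters, which gives (d).

\emph{Queries.} Number the leaves by the integers in $[3k^K,4k^K)$, so that a node of level $j$ is a run of $\theta_j$ leaves. Let $q(g,\sigma,t)$ be the set of locations that agree with $g$, have tested symbol $\sigma$, and satisfy
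\[
x_a\le t\le(\gamma-y_b)\bmod P.
\]
The second inequality confines $y_b$ to a cyclic interval, so this set is a disjoint union of at most two boxes. By \eqref{eq:wall}, a cluster of level $j$ that agrees with $g$ has $\gamma-y_b=x_a+2\theta_j-1$ in $R$. The right side is less than $P$ when $x_a\le t$. The two inequalities are therefore equivalent to $t-2\theta_j<x_a\le t$.

The head and $x_a$ of such a cluster are jointly uniform. The expected number of level-$j$ clusters in the query is thus $N_j\cdot2\theta_j/(P^Kk^{K^2})=2/k$, which gives (c).

Let $v$ be a node of level $j$ with first leaf $t_0$. The tested symbol of a level-$j$ cluster is a candidate for $(g,v)$ if the cluster agrees with $g$ and $t_0-\theta_j<x_a\le t_0$. This event depends only on the seed and the earlier hidden symbols. It has probability $1/N_j$, and the events for different nodes of level $j$ are disjoint, which gives (a). It also implies $t-2\theta_j<x_a\le t$ for all leaves $t$ of $v$, which gives (b).
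\end{proof}

Taking $K=\Theta(\sqrt{\log m})$ in Lemmas~\ref{lem:design} and~\ref{lem:three} gives $s=\Omega(K^3/\epsilon)$. This proves Theorem~\ref{thm:lower} for $d=3$. The queries constrain $z$ only by fixing an initial string. The bound therefore also holds when the third attribute is nominal, with the hierarchy defined by these strings.

\subsection{A Design for Two Attributes}

With two attributes, our construction lets a cluster of level $j$ take part in only one aspect out of every $j+1$. The contributions of the levels then form a harmonic sum.

\begin{lemma}\label{lem:two}
For every $K\ge1$, a two-dimensional grid of side $2^{O(K^2)}$ contains a design with $\Gamma=4k$ and $H_j=2K^2/j$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

Taking $K=\Theta(\sqrt{\log m})$ gives $s=\Omega(K^2\log K/\epsilon)$. This proves Theorem~\ref{thm:lower} for $d=2$.

\section{Related Work}\label{sec:related}

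After Privelet \cite{xwg}, relative error became the goal of iReduct \cite{ireduct} and a common yardstick for private spatial decompositions such as PrivTree \cite{privtree}. Dwork et al.\ \cite{dnrr} use private partitions to reduce the additive error of rectangle queries on sparse tables. These works do not determine an optimal sanity bound.

The closest results are the following three. Ghazi et al.\ \cite{trees} study a single hierarchy, and show that under $\epsilon$-differential privacy the additive error stays linear in the height even when multiplicative error is allowed. Lebeda and Wu \cite{lw} classify all nodes of a hierarchy against a threshold with error $O(\log m/\epsilon)$. PREM \cite{prem} gives relative error for arbitrary counting queries. Its additive term is polylogarithmic under $(\epsilon,\delta)$-differential privacy, but grows as $\sqrt n$ under $\epsilon$-differential privacy.

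Lemma~\ref{lem:privacy} uses the exponential mechanism \cite{mt}, with a distance-based score as in inverse sensitivity \cite{ad}. Fitzsimons \cite{fit} applies a similar distance penalty to the transcripts of a multiplicative-weights algorithm, and obtains the optimal additive error for general queries. Zou \cite{zou} attains the same error efficiently. Our score also charges for the length of a history, and our analysis needs only the rate of the tracker. Tracking with little communication has its own literature; see, e.g., \cite{yz}.

Several ingredients of the trackers are adapted from earlier work. Lemma~\ref{lem:regions} uses multiplicative weights \cite{hr}, with a floor on the weights in the spirit of \cite{hw}. Proposition~\ref{prop:announce} in the appendix is a variant of the cup game of Dietz and Sleator \cite{ds}. Lemma~\ref{lem:planar} is a standard consequence of Schnyder's theory. The splitting into windows follows van Emde Boas \cite{veb} and the grid recursion of Alstrup et al.\ \cite{abr}.

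Accumulating unpredictable errors along a tree is the method by which Bairaktari et al.\ \cite{bdl} and Harrison and Leeman \cite{hl} bound the additive error of prefix sums. Lemma~\ref{lem:design} adapts that idea to sparse tables, where a relative error cannot absorb the accumulated amount. The digits in Lemma~\ref{lem:three} are of the kind used in Faure's low-discrepancy point sets \cite{faure}.

\section{Conclusions}\label{sec:concl}

For a fixed relative error on all range-count queries, and ordinal attributes of equal size, the optimal sanity bound is $(\log m)^{1+o(1)}/\epsilon$ with two attributes and $(\log m)^{3/2+o(1)}/\epsilon$ with three.

Three problems remain. A factor $2^{O(\sqrt{\log\log m})}$ separates our upper and lower bounds. We do not know how to sample the distribution in Lemma~\ref{lem:privacy} efficiently. Finally, our lower bounds concern simultaneous accuracy, and a smaller sanity bound may suffice if each query is judged separately.

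\appendix

\subsection{Proof of Lemma~\ref{lem:privacy}}\label{app:privacy}

For a transcript $\omega$ produced by some history, define
\[
L_M(\omega)=\min\big(T+2\|M-M'\|_1\big),
\]
where the minimum is over the histories that produce $\omega$, $T$ is the length of the history, and $M'$ is its final matrix. The algorithm samples $\omega$ with probability proportional to $v(\omega)=e^{-\epsilon L_M(\omega)/4}$ and outputs the receiver's answers.

The rate gives $L_M(\omega)\ge8|\omega|/\epsilon$, so $v(\omega)\le e^{-2|\omega|}$ and $Z=\sum_\omega v(\omega)$ is finite. Inserting or deleting a tuple changes $L_M$ by at most $2$. It thus changes $v(\omega)$ and $Z$ by factors of at most $e^{\epsilon/2}$ each, which proves privacy.

Now let $M$ obey the promise. Inserting its $n$ tuples is a history, so $Z\ge e^{-\epsilon n/4}$. Hence $\Pr\{|\omega|=i\}\le2^ie^{-2i}e^{\epsilon n/4}\le e^{\epsilon n/4-i}$, and
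\begin{equation}\label{eq:length}
\E\,(|\omega|+1)\le\epsilon n+4.
\end{equation}

For each $\omega$, fix a minimizing history and let $k(\omega)=\|M-M'\|_1$. Extend this history from $M'$ to $M$ by $k(\omega)$ updates, performing the deletions first. Every intermediate matrix is entrywise at most $M'$ or at most $M$, so the promise holds. The new transcript $\omega^+$ has $\omega$ as a prefix and satisfies $L_M(\omega^+)\le L_M(\omega)-k(\omega)$. Therefore $v(\omega)\le e^{-\epsilon k(\omega)/4}v(\omega^+)$.

A transcript $\omega'$ has only $|\omega'|+1$ prefixes. By \eqref{eq:length},
\[
\Pr\{k(\omega)>k_0\}\le e^{-\epsilon k_0/4}\sum_{\omega'}(|\omega'|+1)\frac{v(\omega')}{Z}\le e^{-\epsilon k_0/4}(\epsilon n+4).
\]
The right side equals $\eta$ for $k_0=(4/\epsilon)\ln((\epsilon n+4)/\eta)$. When $k(\omega)\le k_0$, the answers are $(\zeta,s)$-accurate for $M'$, and hence $(\zeta,s+2k_0)$-accurate for $M$.

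\subsection{Proof of Lemma~\ref{lem:compose}}\label{app:compose}

The sender cannot afford to name separately each set that needs attention. It names locations instead, each of which stands for all the sets that contain it.

\begin{proposition}\label{prop:announce}
Let a finite family of sets contain each location at most $\Delta$ times, and let $\sigma>0$. The sender can \emph{announce} locations after each update so that (i) at most $4T\ln(\Delta+1)/\sigma$ announcements are made in the first $T$ updates, and (ii) after the announcements, each set has received at most $\sigma$ updates since one of its locations was last announced, or since the start.
\end{proposition}
\begin{proof}
Put $a=\sigma/\ln(\Delta+1)$. If $a<1$, announce every updated location. Otherwise, let $u_Y$ be the number of updates in $Y$ since its last announcement, and put $\phi_Y=e^{u_Y/a}-1$. While some location $p$ has $\sum_{Y\ni p}\phi_Y\ge\Delta$, announce it. Afterwards every $\phi_Y$ is below $\Delta$, which gives (ii). An update at $p$ raises $\sum_Y\phi_Y$ by $\sum_{Y\ni p}(\phi_Y+1)(e^{1/a}-1)\le4\Delta/a$. An announcement lowers it by at least $\Delta$. This gives (i).
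\end{proof}

Given $\rho$, the sender runs the trackers of all views at rate $\rho'=\rho/(4\Delta)$ and holds back their bits. It applies Proposition~\ref{prop:announce} to the sets of locations included in the views. With each announced location, it sends the held bits of every view that includes that location, encoding a string of $i$ bits by $2i+1$ bits.

After $T$ updates the views have produced at most $\rho'\Delta T$ bits. The overall rate is thus at most $\rho/2+O((b+\Delta)\log(2\Delta)/\sigma)$. This is at most $\rho$ for a suitable $\sigma=O((b+\Delta)\log(2\Delta)/\rho)$.

For each view, the receiver holds the transcript as it was at most $\sigma$ updates of that view ago. Its answers for the view are therefore $(\zeta,c/\rho'+2\sigma)$-accurate. Adding the answers for at most $\Lambda$ disjoint pieces keeps $\zeta$ and multiplies the additive term by at most $\Lambda$. Since $c\ge1$, this gives the stated cost.

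\subsection{Proof of Lemma~\ref{lem:regions}}\label{app:regions}

For each $\sigma\ge1/\epsilon$ we give a $(\zeta,O(\sigma))$-accurate tracker of rate $O((b+\lambda)\lambda/\sigma)$. The lemma follows by taking $\sigma$ to be a large constant times $(b+\lambda)\lambda/\rho$. We may assume $\sigma<G$, since otherwise the answer $0$ suffices.

\emph{Repairs.} Let $X$ be the union of the regions, and ignore updates outside $X$. Both parties keep weights $W(p)$ on $X$, initially equal to $\mu=\sigma/(4|X|)$. The answer to $q$ is $W(q)$. A query $q$ is \emph{violated} if
\[
D=|W(q)-M(q)|>\zeta M(q)+\sigma.
\]
Put $\theta=\zeta/8$. To \emph{repair} $q$, multiply the weights in $q$ by $e^\theta$ if $W(q)<M(q)$ and by $e^{-\theta}$ otherwise. Then raise any weight below $\mu$ back to $\mu$. Weights grow only when $W(q)<G$, so they stay in $[\mu,eG]$.

Consider the potential
\[
\Psi=\sum_{p\in X}\Big(W(p)+M(p)\ln\frac{G}{W(p)}\Big).
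\]
It is nonnegative because $M(p)\le G$. It starts at $\sigma/4$, and an update raises it by at most $\max\{1,\ln(G/\mu)\}=O(b+\lambda)$.

A violated query has $W(q)\le M(q)+D\le2D/\zeta$. Its repair changes $\Psi$ by at most
\[
-\theta D+\theta^2W(q)+\theta\mu|X|\le-\theta D/2,
\]
where the third term accounts for the floor $\mu$. The repair changes the weights by at most $2\theta W(q)\le D$ in total absolute value.

No query is violated during the first $\sigma$ updates, so the initial potential can be charged to the updates. After $T$ updates, the values $D$ of all repairs therefore sum to $O(T(b+\lambda))$. Put $F=T(b+\lambda)/\sigma$. There are $O(F)$ repairs, and their total change of weight is $O(F\sigma)$.

\emph{Test lists.} Each region $Y$ has a list of queries that depends only on $W$. If $W(Y)>3G$, the list consists of $Y$ itself, which is violated. Otherwise, slice the axes with threshold $\sigma$ using the weights in $Y$, and list the intersections of $Y$ with aligned boxes. As $G/\sigma\le\epsilon G$, an entry can be named in $O(\lambda)$ bits.

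Suppose that no entry is violated. Any query $q$ in $Y$ lies between two entries $q^-\subseteq q\subseteq q^+$ with $W(q^+\setminus q^-)\le6\sigma$, where $q^-$ may be empty. Hence
\begin{equation}\label{eq:sandwich}
(1-\zeta)M(q)-7\sigma\le W(q^+)-6\sigma\le W(q)\le W(q^-)+6\sigma\le(1+\zeta)M(q)+7\sigma.
\end{equation}

\emph{The queue.} The sender makes the announcements of Proposition~\ref{prop:announce} for the regions. A region is appended to a first-in, first-out queue whenever one of its locations is announced. It is also appended whenever the total absolute change of its weights since it was last appended, or since the start, exceeds $\sigma$. The receiver can observe both events.

After each update, the sender empties the queue. It repairs violated entries in the current list of the front region until there are none, and then drops that region. This terminates because the number of repairs is bounded.

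A region satisfies the outer bounds in \eqref{eq:sandwich} at the start and whenever it is dropped. Since the last such time, it has seen at most $\sigma$ updates and a weight change of at most $\sigma$. All answers are thus $(\zeta,O(\sigma))$-accurate.

\emph{Communication.} There are $O(T\lambda/\sigma)$ announcements, each of $O(b)$ bits. For a repair, the sender transmits the number $g$ of regions dropped since the previous repair, the list entry and the direction. This determines the repair and takes $O(\log(g+2)+\lambda)$ bits.

In total, $O(\Delta F)$ regions are appended, so the numbers $g$ sum to $O(\Delta F)$. Since $\log(g+2)=O(\lambda+g/\Delta)$, the whole transcript has $O(F\lambda)$ bits, as required.

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}

Run the algorithm a constant number of times and take the median answer to each box. The result is $\epsilon'$-differentially private with $\epsilon'=O(\epsilon)$, and it fails with probability at most $\eta=1/1024$. When it succeeds, adding at most two answers gives a $(\zeta,2s)$-accurate answer $a(q)$ for every $q=q(g,\sigma,t)$.

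Place $w_j=\lfloor H_j/(128\Gamma^2\epsilon')\rfloor$ tuples at each cluster of level $j$. If $\kappa$ is small enough, then $w_j\ge1$, and so $w_j\ge H_j/(256\Gamma^2\epsilon')$. Let $w=\sum_jw_j$. Expectations below are over the table and the algorithm.

\emph{A potential on the tree.} Fix $(g,\sigma)$, and let $\xi_v\in\{0,1\}$ indicate that $v$ is hit. For a leaf $t$ with $q=q(g,\sigma,t)$, let $-U(t)$ be $(a(q)+2s)/(1-\zeta)$ clipped to $[0,w]$. For a node $u$ of level $j-1$, let
\[
U(u)=\max_{v\text{ child of }u}\big(U(v)+w_j\xi_v\big).
\]
Let $\overline U_j$ be the average of $\E\,U(v)$ over all $g$, $\sigma$ and nodes $v$ of level $j$.

By (b), the sum of $w_j\xi_v$ along the path to $t$ is at most $\min\{w,M(q)\}$. On success this is at most $-U(t)$, so the root has $U\le0$. In every case the root has $U\le w$. On success we also have $-U(t)\le(2M(q)+4s)/(1-\zeta)$, and $\E\,M(q)\le3w/k$ by (c). Therefore
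\begin{equation}\label{eq:ends}
\overline U_0-\overline U_K\le2\eta w+\frac{6w/k+4s}{1-\zeta}\le\frac{w}{256}+\frac{4s}{1-\zeta}.
\end{equation}
We will show that $\overline U_{j-1}-\overline U_j\ge w_j/128$ for every $j$. Summing and comparing with \eqref{eq:ends} then gives $s\ge(1-\zeta)w/1024$, which proves the lemma.

\emph{The gain at one node.} Let $u$ have level $j-1$. Let $U^*$ be the maximum of $U$ over its children, and let $U^*-D$ be the mean. Call a child $v$ \emph{bad} if $U(v)<U^*-32D$. At most $k/32$ children are bad. The value $U(u)$ is never below the mean. If a child that is not bad is hit, then $U(u)$ exceeds the mean by at least
\[
D+\max\{0,w_j-32D\}\ge w_j/32.
\]
It suffices to show that this event has probability at least $1/4$ on average over $(g,\sigma,u)$. By (a), some child is hit with probability at least $1-1/e>5/8$. It remains to bound the average expected number of hits on bad children by $3/8$.

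\emph{Hits on bad children.} By (a), the number of candidates for a child has second moment at most $2$. By the Cauchy--Schwarz inequality, the expected number of candidates for bad children is at most $\sqrt{k/32}\cdot\sqrt{2k}=k/4$.

Consider the $i$-th hidden symbol of a cluster $C$ of level $j$. Condition on the output, on the seeds and symbols of all other clusters, and on the seed and the first $i-1$ symbols of $C$. Let $\pi$ be the conditional distribution of the symbol, and put
\[
\delta_{C,i}=\E\sum_{\sigma\in[k]}|\pi(\sigma)-1/k|.
\]
The conditioning determines the pair $(g,v)$, if any, for which the symbol is a candidate. It also determines, for every $\sigma$, whether $v$ is bad under $(g,\sigma)$. This is because badness depends only on the output and on the clusters of levels greater than $j$.

There are $k^j|\mathcal G|$ triples $(g,\sigma,u)$. Summing over all of them and over all candidates, the average expected number of hits on bad children is at most
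\begin{equation}\label{eq:bad}
\frac1k\cdot\frac k4+\frac{1}{k^j|\mathcal G|}\sum_{C,i}\delta_{C,i}.
\end{equation}

Changing the hidden symbols of $C$ replaces at most $w_j$ tuples, so it changes output probabilities by a factor of at most $e^{\epsilon'w_j}$. Given the seed of $C$ and the other clusters, the mutual information between these symbols and the output is thus at most $\epsilon'w_j$. The chain rule and Pinsker's inequality give $\sum_i\delta_{C,i}^2\le2\epsilon'w_j$. Hence
\[
\sum_i\delta_{C,i}\le\sqrt{2\epsilon'w_jH_j}\le\frac{H_j}{8\Gamma}.
\]
By (d), expression \eqref{eq:bad} is at most $1/4+1/8=3/8$.

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}

Let $N=K^2+2K+2$. The coordinates are the lexicographically ordered strings
\[
x=u_1a_1u_2a_2\cdots u_Na_N,\qquad y=v_Nb_Nv_{N-1}b_{N-1}\cdots v_1b_1,
\]
where $u_i,v_i\in\{0,\dots,k-1\}$ and $a_i,b_i\in\mathbb Z/(k+1)\mathbb Z$. The \emph{aspects} are the $K^2$ indices $i$ with $K+1<i\le K+1+K^2$. A scene is an aspect $i$ together with values for $u_{\le i}$, $a_{\le i}$, $v_{\ge i}$ and $b_{>i}$. Each aspect has $B=k^{N+1}(k+1)^N$ scenes.

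\emph{Clusters.} For each level $j$ and each residue modulo $j+1$, create $Bk^{j+1}$ clusters. They are \emph{active} at the aspects with that residue, of which there are at most $H_j=2K^2/j$. Level $j$ has $(j+1)Bk^{j+1}\le4k\cdot k^j|\mathcal G|/H_j$ clusters, which gives (d).

A cluster draws all $a_i$ uniformly. At an active $i$, the difference $b_i-a_i$ is a hidden symbol, uniform in $[k]$. At every other index, $b_i=a_i$. The hidden symbols are ordered by decreasing $i$.

Let $U_i$ and $V_i$ be the base-$k$ numbers $u_{i+1}\cdots u_{i+j+1}$ and $v_{i-1}\cdots v_{i-j-1}$. The strings $u$ and $v$ are uniform subject to
\[
V_i\equiv U_i+2\pmod{k^{j+1}}\qquad\text{for every active }i.
\]
These constraints involve disjoint sets of digits. The seed is $(a,u,v)$.

Fix an active $i$. The digits $u_{\le i}$ contain no part of $U_{i'}$ for $i'\ge i$, and the digits $v_{\ge i}$ contain no part of $V_{i'}$ for $i'\le i$. The scene at $i$ therefore sees at most one side of each constraint, and neither side of the constraint at $i$. It also sees only one of $a_{i'}$ and $b_{i'}$ for each $i'$. So the scene and $U_i$ are independent and uniform.

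\emph{Queries.} Write a leaf as a string $t_0t_1\cdots t_K$ of base-$k$ digits with $t_0=1$. Its ancestor of level $j$ is identified with the number $t^{(j)}=t_0\cdots t_j$, which lies in $[k^j,2k^j)$. Let $q(g,\sigma,t)$ be the box of locations that agree with $g$, have $b_i=a_i+\sigma$, and satisfy the lexicographic inequalities
\begin{align*}
u_{i+1}a_{i+1}u_{i+2}\cdots a_{i+K}u_{i+K+1}&\le t_0\,b_{i+1}\,t_1\cdots b_{i+K}\,t_K,\\
v_{i-1}b_{i-1}v_{i-2}\cdots b_{i-K}v_{i-K-1}&\ge t_0\,a_{i-1}\,t_1\cdots a_{i-K}\,t_K.
\end{align*}
The right sides are fixed by $g$ and $t$.

Consider a cluster of level $j$ that agrees with $g$ and has $b_i=a_i+\sigma$. It is active at $i$, so $a_{i'}=b_{i'}$ whenever $1\le|i'-i|\le j$. Hence it lies in the box if $U_i<t^{(j)}<V_i$, and only if $U_i\le t^{(j)}\le V_i$. The latter condition holds for at most three values of $U_i$, which gives (c).

The hidden symbol at $i$ is a candidate for $(g,t^{(j)})$ if the cluster agrees with $g$ and $U_i=t^{(j)}-1$. This depends only on the seed and the hidden symbols at larger indices. It has probability $1/(Bk^{j+1})$ for each of the $Bk^{j+1}$ clusters active at $i$, and the events for different nodes are disjoint. This gives (a). A candidate has $V_i=t^{(j)}+1$, which gives (b).

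\end{document}
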